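\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pen}{\mathcal{P}_{\rho}}
\newcommand{\Mod}{\bar{\mathcal{P}}_{\rho}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lb}{\underline{\beta}}

\title{A short proof of the complexity of linearized quadratic penalty
for optimization with nonlinear equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linearized quadratic penalty method for smooth nonconvex problems
with nonlinear equality constraints. El Bourkhissi and Necoara proved that it
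finds an $\epsilon$ first-order solution in $\cO(\epsilon^{-2.5})$ iterations. We
give a short, self-contained proof of their theorem. After taking square roots,
the descent property follows from one triangle inequality, with the same
threshold for the regularization parameter. The optimality condition of the
subproblem then serves directly as the approximate KKT condition. In a separate
argument, we show that backtracking with a constant lower bound on the
regularization parameter needs only $\cO(\epsilon^{-2})$ iterations.
\end{abstract}

\section{Introduction}\label{sec1}

Nonlinear equality constraints occur throughout control, signal processing and
machine learning, and the quadratic penalty is one of the oldest ways to treat
them. The linearized quadratic penalty (LQP) method of El Bourkhissi and Necoara
\cite{EN1} applies regularized Gauss--Newton steps to this penalty, so each step
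costs one linear system. Their main result \cite[Theorem 1]{EN1} is an iteration
bound of order $\epsilon^{-2.5}$. This paper gives a simpler proof of it.

\medskip
\noindent\textit{Related work:}
Under a regularity condition on the constraints, quadratic penalty methods with
first-order inner solvers have complexity $\cO(\epsilon^{-3})$ up to logarithmic
factors \cite{LMX,GG}. The order $\epsilon^{-2}$ is known for linearized methods
built on an exact penalty \cite{CGT}, a smoothed exact penalty \cite{ZLLX} or an
augmented Lagrangian \cite{EN3}.

We know of two proofs of the bound for LQP. The original one \cite{EN1} starts
from a descent lemma adapted from Marumo, Okuno and Takeda
\cite[Lemma 3.1]{MOT}. There the squared residual is expanded, and the
linearized residual is estimated sharply enough to cancel a term of fourth
order in the step. A second lemma bounds the gradient of the penalty function
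by a linear plus a quadratic term in the step. The iterations are then split
into two classes, according to which term dominates, and each class is counted.

The second proof is the case $q=2$ of the same authors' analysis of $\ell_q$
penalties \cite{EN2}, which uses a slightly stricter acceptance test. Its descent
lemma again follows \cite{MOT}. As in \cite{CGT}, it measures criticality by an
auxiliary trust-region problem. It compares this measure with the decrease of
the regularized model, and recovers a multiplier from the trust-region problem,
treating interior and boundary solutions separately.

\medskip
\noindent\textit{Contributions:}
Our proof consists of Lemma \ref{lem:descent} and the few lines following
Theorem \ref{thm:main}. It relies on no result from the papers above.
\begin{itemize}
\item[(i)] We prove the descent lemma, with the same constant as in \cite{EN1},
by viewing the square root of the shifted penalty function as the length of a
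vector. No fourth-order term appears, and the linearized residual need not be
estimated.
\item[(ii)] We take the multiplier from the subproblem that the algorithm
actually solves. This removes the gradient lemma and the two classes of
iterations of \cite{EN1}, as well as the auxiliary problem, the comparison of
measures and the two cases of \cite{EN2}.
\item[(iii)] As a complement, not needed for the main proof, we improve the
bound to $\cO(\epsilon^{-2})$ for the backtracking procedure of \cite{EN1} with a
constant lower bound. We have not found this rate for LQP in the literature.
\end{itemize}

Several ingredients come from earlier work. The threshold in (i) is due to
\cite{MOT,EN1}. Applying the triangle inequality to an unsquared residual is the
basis of Nesterov's modified Gauss--Newton method \cite{Nes}; here the square
root appears only in the analysis and also absorbs the objective. The scaled
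step length is the standard stationarity measure for prox-linear methods
\cite{DP}. Multipliers built from linearized constraints appear in
\cite{CGT,EN3,EN2}, and we pass from a bounded multiplier to approximate
feasibility as in \cite[Theorem 4.2]{EN2}.

\medskip
\noindent
Section \ref{sec2} states the problem and the assumptions, Section \ref{sec3}
recalls the method, and Section \ref{sec4} derives the rates. The lemmas are
proved in the Appendix.

\section{Problem formulation and preliminaries}\label{sec2}

Let $f:\R^n\to\R$ and $F:\R^n\to\R^m$ be continuously differentiable. The problem
of interest is
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad F(x)=0 .
\end{equation}
We write $J_F$ for the Jacobian of $F$ and $\|\cdot\|$ for the Euclidean and
spectral norms. The assumptions are those of \cite{EN1}.

\begin{assumption}\label{as1}
The sublevel sets of $f$ are compact. In particular,
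$\bar f:=\inf_{\R^n} f>-\infty$.
\end{assumption}

\begin{assumption}\label{as2}
On a compact set $\cS\subseteq\R^n$, for some positive constants
$L_f,L_F,M_F,\sigma$:
\begin{itemize}
\item[(i)] $\nabla f$ is $L_f$-Lipschitz;
\item[(ii)] $J_F$ is $L_F$-Lipschitz and $\|J_F(x)\|\le M_F$;
\item[(iii)] the constraint gradients are linearly independent (LICQ), that is,
$\|J_F(x)^T\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda\in\R^m$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as3}
For some $\bar\alpha\in\R$, $\|F(x)\|\le1$ implies $f(x)\le\bar\alpha$.
\end{assumption}

\noindent
Put $M_f:=\max_{\cS}\|\nabla f\|$. None of these constants depends on the accuracy
$\epsilon$. The linearizations
\[
l_f(y;x):=f(x)+\langle\nabla f(x),y-x\rangle,\qquad
l_F(y;x):=F(x)+J_F(x)(y-x)
\]
satisfy the usual Taylor estimates
\begin{equation}\label{taylor}
f(y)\le l_f(y;x)+\frac{L_f}{2}\|y-x\|^2,\qquad
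\|F(y)-l_F(y;x)\|\le\frac{L_F}{2}\|y-x\|^2
\end{equation}
when the Lipschitz bounds hold on the segment $[x,y]$. As in the proofs of
\cite{EN1}, we take these bounds to be valid between an iterate and its trial
points. Remark \ref{rem:local} shows that local Lipschitz continuity near $\cS$ is
enough.

\begin{definition}[$\epsilon$ first-order solution]
A point $x$ is an $\epsilon$ first-order solution of \eqref{prob} if, for some
$\lambda\in\R^m$,
\[
\|\nabla f(x)+J_F(x)^T\lambda\|\le c_1\epsilon\quad\text{and}\quad
\|F(x)\|\le c_2\epsilon,
\]
where $c_1,c_2>0$ do not depend on $\epsilon$.
\end{definition}

\section{The linearized quadratic penalty method}\label{sec3}

For $\rho>0$, the penalty function, its model at $x$ and its shifted version are
\[
\Pen(x)=f(x)+\frac\rho2\|F(x)\|^2,\qquad
\Mod(y;x)=l_f(y;x)+\frac\rho2\|l_F(y;x)\|^2,\qquad
E(x)=\Pen(x)-\bar f\ge0 .
\]
For $\beta>0$, the \emph{trial point} of $(x,\beta)$ is the minimizer $y$ of
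$\Mod(\cdot\,;x)+\frac\beta2\|\cdot-x\|^2$. We say that $\beta$ is \emph{accepted}
at $x$ if
\begin{equation}\label{test}
\Pen(y)\le\Pen(x)-\frac\beta2\|y-x\|^2,
\end{equation}
and \emph{rejected} otherwise.

\begin{algorithm}[ht]
\caption{LQP method \cite{EN1}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^n$, $\rho>0$, $\lb>0$.
\For{$k=0,1,2,\dots$}
\State Choose $\beta_{k+1}\ge\lb$ that is accepted at $x_k$.
\State Let $x_{k+1}$ be the trial point of $(x_k,\beta_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

We need two facts about the subproblem. Its gradient vanishes at $y$, so
\begin{equation}\label{opt}
\nabla f(x)+J_F(x)^T\lambda=-\beta(y-x),\qquad
\text{where }\lambda:=\rho\,l_F(y;x).
\end{equation}
Its objective is $\beta$-strongly convex and equals $\Pen(x)$ at $x$. Hence its
minimum is at most $\Pen(x)-\frac\beta2\|y-x\|^2$, that is,
\begin{equation}\label{model}
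\Mod(y;x)\le\Pen(x)-\beta\|y-x\|^2 .
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
Let Assumption \ref{as1} hold, and let $x$ and the trial point $y$ of $(x,\beta)$
satisfy \eqref{taylor}. Then $\beta$ is accepted at $x$ provided that
\begin{equation}\label{threshold}
\beta\ge L_f+L_F\sqrt{2\rho E(x)} .
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

There are two ways of choosing $\beta_{k+1}$ in \cite{EN1}. The \emph{explicit
rule} takes the larger of $\lb$ and the right-hand side of \eqref{threshold} at
$x_k$. \emph{Backtracking} fixes $\mu>1$, first tries $\max\{\beta_k/\mu,\lb\}$,
and multiplies by $\mu$ until a value is accepted; we start it with
$\beta_0=\lb$. From now on,
\[
\Delta x_{k+1}:=x_{k+1}-x_k,\qquad
\lambda_k:=\rho\big(F(x_k)+J_F(x_k)\Delta x_{k+1}\big).
\]

\section{Convergence analysis}\label{sec4}

As in \cite{EN1}, we fix $c_0>0$ and start from a point with
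\begin{equation}\label{start}
\|F(x_0)\|^2\le\min\{1,\,2c_0/\rho\}.
\end{equation}
By \eqref{test} and Assumption \ref{as3},
\[
0\le E(x_k)\le E(x_0)\le D:=\bar\alpha+c_0-\bar f\qquad\forall k\ge0 .
\]
Lemma \ref{lem:descent} therefore shows that every
$\beta\ge L_f+L_F\sqrt{2\rho D}$ is accepted at every iterate. So backtracking
terminates, and it returns either its first trial, which is at most $\beta_k$, or
$\mu$ times a rejected value. By induction, it satisfies
\begin{equation}\label{betabar}
\beta_k\le\bar\beta:=\max\Big\{\lb,\ \mu\big(L_f+L_F\sqrt{2\rho D}\big)\Big\}
\qquad\forall k\ge1,
\end{equation}
and the explicit rule clearly does too. This is the standing upper bound of
\cite[eq.~(12)]{EN1}, with the lower bound $\lb$ taken into account.

\subsection{Global convergence rate}

The following statement contains \cite[Theorem 1]{EN1}, which is the case of $\lb$
proportional to $\sqrt\rho$.

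\begin{theorem}[First-order complexity]\label{thm:main}
Let Assumptions \ref{as1}--\ref{as3} hold, let $x_0$ satisfy \eqref{start}, and
suppose that the iterates of Algorithm \ref{alg} lie in $\cS$. Let the $\beta_k$ be
chosen by the explicit rule, by backtracking, or in any other way satisfying
\eqref{betabar}.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is
$k<K:=\lceil 2D\bar\beta/\epsilon^2\rceil$ such that
\begin{equation}\label{kkt}
\|\nabla f(x_k)+J_F(x_k)^T\lambda_k\|\le\epsilon,\qquad
\|F(x_k)\|\le\frac{M_f+\epsilon}{\sigma\rho}+\frac{M_F\,\epsilon}{\lb}.
\end{equation}
\item[(ii)] Every limit point $x^*_\rho$ of the iterates satisfies, with
$\lambda^*_\rho:=\rho F(x^*_\rho)$,
\[
\nabla f(x^*_\rho)+J_F(x^*_\rho)^T\lambda^*_\rho=0,\qquad
\|F(x^*_\rho)\|=\frac{\|\lambda^*_\rho\|}{\rho}\le\frac{M_f}{\sigma\rho}.
\]
\end{itemize}
In particular, fix $a,b>0$ and take $\rho=\max\{1,a/\epsilon\}$ and
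$b\le\lb\le b\sqrt\rho$. Then an $\epsilon$ first-order solution of \eqref{prob} is
found within $K=\cO(\epsilon^{-2.5})$ iterations, and
$\|F(x^*_\rho)\|=\cO(\epsilon)$.
\end{theorem}

\begin{proof}
Summing \eqref{test} along the iterates gives
\begin{equation}\label{sum}
\sum_{k\ge0}\beta_{k+1}\|\Delta x_{k+1}\|^2\le2D .
\end{equation}

(i) One of the first $K$ terms is at most $2D/K\le\epsilon^2/\bar\beta$. Since
$\beta_{k+1}\le\bar\beta$, its index $k$ satisfies
\begin{equation}\label{small}
\beta_{k+1}\|\Delta x_{k+1}\|\le\epsilon .
\end{equation}
By \eqref{opt}, this is the first inequality in \eqref{kkt}. LICQ then gives
$\sigma\|\lambda_k\|\le\|J_F(x_k)^T\lambda_k\|\le M_f+\epsilon$. The second
inequality follows, because $F(x_k)=\lambda_k/\rho-J_F(x_k)\Delta x_{k+1}$ and
$\|\Delta x_{k+1}\|\le\epsilon/\lb$.

(ii) Since $\lb\le\beta_{k+1}\le\bar\beta$, \eqref{sum} shows that
$\Delta x_{k+1}\to0$ and $\beta_{k+1}\Delta x_{k+1}\to0$. Along a subsequence with
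$x_k\to x^*_\rho$ we thus have $\lambda_k\to\lambda^*_\rho$, and \eqref{opt} passes
to the limit. LICQ at $x^*_\rho\in\cS$ gives $\sigma\|\lambda^*_\rho\|\le M_f$.

For the stated parameters, $\bar\beta=\cO(\sqrt\rho)$ by \eqref{betabar}, so
$K=\cO(\epsilon^{-2.5})$. Moreover,
$\|F(x_k)\|\le\big(\frac{M_f}{a\sigma}+\frac1\sigma+\frac{M_F}{b}\big)\epsilon$ and
$\|F(x^*_\rho)\|\le\frac{M_f}{a\sigma}\epsilon$.
\end{proof}

Together with Lemma \ref{lem:descent}, this is the whole proof. The Lipschitz
constants enter only through \eqref{betabar}, and \eqref{small} is a stopping
criterion that needs no further evaluations. The next two remarks complete the
comparison with \cite{EN1}.

\begin{remark}[Local smoothness]\label{rem:local}
Suppose only that $\nabla f$ and $J_F$ are locally Lipschitz on an open set
containing $\cS$. By compactness they are Lipschitz on the closed
$r$-neighborhood of $\cS$ for some $r>0$; let $L_f,L_F$ be the constants there.
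For a trial point $y$ at an iterate $x$, inequality \eqref{model} gives
\[
\beta\|y-x\|^2\le\frac\rho2\|F(x)\|^2+M_f\|y-x\|\le D+M_f\|y-x\| .
\]
Enlarge $L_f$, independently of $\rho$, so that $L_f\ge D/r^2+M_f/r$. Then
$\beta\ge L_f$ forces $\|y-x\|\le r$, and \eqref{taylor} holds. Our lemmas and
theorems use \eqref{taylor} only for such $\beta$. Hence $\cS$ need not be convex
or contain the rejected trial points.
\end{remark}

\begin{remark}[Gradient of the penalty function]
The proof in \cite{EN1} also yields an iterate at which $\nabla\Pen$ is small. This
can be recovered from the index $k$ in \eqref{small}. Put
$e=F(x_{k+1})-l_F(x_{k+1};x_k)$, so that
\[
\nabla\Pen(x_{k+1})
=\nabla f(x_{k+1})+J_F(x_{k+1})^T\lambda_k+\rho J_F(x_{k+1})^Te .
\]
Comparing with \eqref{kkt} and using \eqref{taylor}, we get
\[
\|\nabla\Pen(x_{k+1})\|\le\epsilon
+\Big(L_f+L_F\frac{M_f+\epsilon}{\sigma}\Big)\frac{\epsilon}{\lb}
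+\frac{\rho M_FL_F\,\epsilon^2}{2\lb^2}.
\]
For the parameters of Theorem \ref{thm:main} and small $\epsilon$, this is at most
$C\epsilon$ with a constant $C\ge1$. Using the tolerance $\epsilon/C$ in part (i),
with the same $\rho$ and $\lb$, gives $\|\nabla\Pen(x_{k+1})\|\le\epsilon$ within
$\cO(\epsilon^{-2.5})$ iterations.
\end{remark}

\subsection{Improved rate under backtracking}

The factor $\epsilon^{-1/2}$ in Theorem \ref{thm:main} comes from the worst-case
bound \eqref{betabar}. Under LICQ, however, a large $\beta$ can be rejected only if
its trial step is long. Define
\[
L:=L_f+\frac{L_FM_f}{\sigma},\qquad
\kappa:=L_F^2\Big(\frac1{\sigma^2}+\frac{\rho}{2\lb}\Big).
\]

\begin{lemma}[Rejected values]\label{lem:reject}
Let Assumption \ref{as2} hold. If $\beta\ge\lb$ is rejected at an iterate
$x\in\cS$, with trial point $y$, then $\beta\le2L+\kappa\beta\|y-x\|^2$.
\end{lemma}
\begin{proof}
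See the Appendix.
\end{proof}

\begin{theorem}[Complexity with backtracking]\label{thm:improved}
In the setting of Theorem \ref{thm:main}, use backtracking with $\lb=b$ and
$\rho=\max\{1,a/\epsilon\}$, where $a,b>0$ are fixed. Then Algorithm \ref{alg}
finds an $\epsilon$ first-order solution of \eqref{prob} within
$\cO(\epsilon^{-2})$ iterations.
\end{theorem}

\begin{proof}
We claim that, for all $k\ge0$,
\begin{equation}\label{rec}
\beta_{k+1}\le\frac{\beta_k}{\mu}+\lb+2\mu L
+\mu^2\kappa\,\beta_{k+1}\|\Delta x_{k+1}\|^2 .
\end{equation}
This is clear if the first trial is accepted. Otherwise $\beta=\beta_{k+1}/\mu$
was rejected, with some trial point $y$. With the positive semidefinite matrix
$H=\rho J_F(x_k)^TJ_F(x_k)$, relation \eqref{opt} reads
\[
(H+\beta I)(y-x_k)=-\nabla\Pen(x_k)=(H+\mu\beta I)\Delta x_{k+1}.
\]
Diagonalizing $H$ gives $\|y-x_k\|\le\mu\|\Delta x_{k+1}\|$, and \eqref{rec}
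follows from Lemma \ref{lem:reject}.

For $K\ge1$ put $T_K=\sum_{k=1}^K\beta_k$. Summing \eqref{rec} over $k<K$, and
using $\beta_0\le\beta_K$ and \eqref{sum}, we obtain
\[
\Big(1-\frac1\mu\Big)T_K\le(\lb+2\mu L)K+2\mu^2\kappa D .
\]
By the Cauchy--Schwarz inequality and \eqref{sum},
$\big(\sum_{k<K}\beta_{k+1}\|\Delta x_{k+1}\|\big)^2\le2DT_K$. Hence
\[
\min_{k<K}\big(\beta_{k+1}\|\Delta x_{k+1}\|\big)^2
\le\frac{2\mu D}{\mu-1}
\left(\frac{\lb+2\mu L}{K}+\frac{2\mu^2\kappa D}{K^2}\right).
\]
Since $\kappa=\cO(\epsilon^{-1})$, the right-hand side is at most $\epsilon^2$ for
some $K=\cO(\epsilon^{-2})$. Thus \eqref{small} holds for some $k<K$, and it
implies \eqref{kkt} as before.
\end{proof}

\section{Conclusions}\label{sec5}

The $\cO(\epsilon^{-2.5})$ complexity of LQP follows from a triangle inequality, a
telescoping sum and the optimality condition of the subproblem. The argument
shows that the extra factor $\epsilon^{-1/2}$ is the size of the regularization
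parameter. Backtracking from a constant lower bound keeps this parameter bounded
on average and removes the factor.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Let $s=\|y-x\|^2$. We may assume $s>0$, since otherwise \eqref{test} is trivial.
Put
\[
A:=f(y)-\bar f+\frac\rho2\|l_F(y;x)\|^2,\qquad B:=E(x)-\frac\beta2 s .
\]
We must show that $E(y)\le B$. By \eqref{model} and the first inequality in
\eqref{taylor},
\begin{equation}\label{gap}
B-A\ge\frac{\beta-L_f}{2}\,s,\qquad\text{and hence}\qquad 0\le A\le B<E(x).
\end{equation}
In $\R^{1+m}$, the vectors
\[
\Big(\sqrt{f(y)-\bar f},\ \sqrt{\rho/2}\,F(y)\Big)\quad\text{and}\quad
\Big(\sqrt{f(y)-\bar f},\ \sqrt{\rho/2}\;l_F(y;x)\Big)
\]
have lengths $\sqrt{E(y)}$ and $\sqrt A$. By \eqref{taylor}, their distance is at
most $L_F\sqrt{2\rho}\,s/4$. The triangle inequality gives
\[
\sqrt{E(y)}-\sqrt A\le\frac{L_F\sqrt{2\rho}}{4}\,s
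\overset{\eqref{threshold}}{\le}\frac{(\beta-L_f)\,s}{4\sqrt{E(x)}}
\overset{\eqref{gap}}{\le}\frac{B-A}{2\sqrt{E(x)}}
\le\sqrt B-\sqrt A,
\]
where the last step uses $\sqrt A+\sqrt B\le2\sqrt{E(x)}$. Thus $E(y)\le B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reject} (used only for Theorem
\ref{thm:improved})]
We may assume $\beta\ge L_f$, since otherwise the claim is trivial. Let
$s=\|y-x\|^2$, which is positive because $\beta$ is rejected. Let $\lambda$ be as
in \eqref{opt} and $e=F(y)-l_F(y;x)$. Then
\[
\Pen(y)=\Mod(y;x)+f(y)-l_f(y;x)+\langle\lambda,e\rangle+\frac\rho2\|e\|^2 .
\]
The left-hand side exceeds $\Pen(x)-\beta s/2$. Bounding the right-hand side by
\eqref{model} and \eqref{taylor}, and dividing by $s/2$, we get
\[
\beta<L_f+L_F\|\lambda\|+\frac{\rho L_F^2}{4}\,s .
\]
By \eqref{opt} and LICQ, $\|\lambda\|\le(M_f+\beta\sqrt s)/\sigma$. Also
$L_F\sqrt s/\sigma\le\frac12+L_F^2s/(2\sigma^2)$ and $s\le\beta s/\lb$. Therefore
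$\beta<L+\frac\beta2+\frac\kappa2\beta s$, which gives the claim.
\end{proof}

\end{document}
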